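\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{assumption}{Assumption}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\eps}{\varepsilon}
\newcommand{\F}{\mathcal F}
\newcommand{\A}{\mathcal A_T}
\newcommand{\U}{\mathcal U_T}
\newcommand{\RSS}{\mathrm{RSS}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{The Exact Limits of Regression Model Selection\\ Under General Conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A model selection criterion is asymptotically optimal if the integrated mean squared error of the model it picks, divided by that of the best candidate, tends to one. Time series applications need this property when past shocks can move future conditional means. This paper shows that no criterion has it in that generality, and determines what can be achieved instead. For least squares with predetermined regressors and an unrestricted conditional mean, the smallest ratio that can be guaranteed is exactly $3+2\sqrt2$. Leave-one-out cross-validation, $h$-block cross-validation and AIC attain it, and every other constant or diverging penalty does worse. If the correlation between the omitted part of the mean and the errors is at most $\rho$, the exact constant is $(\rho+\sqrt{1+\rho^2})^2$, and the same criteria attain it without knowing $\rho$. Exact constants are also found for order selection, model averaging and shrinkage estimators.
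\end{abstract}

\section*{1\quad Introduction}

Researchers use model selection criteria to choose lag lengths, basis expansions and tuning parameters. The usual justification is that the selected model has, in the limit, the same integrated mean squared error (IMSE) as the best one on the list. In time series, today's shock typically moves tomorrow's conditional mean, through lagged dependent variables, omitted dynamics, or parameters that respond to past forecast errors (Creal et al., 2013). This paper asks how well a criterion can do when this feedback is unrestricted.

The known guarantees differ across the three main classes of criteria. For cross-validation (CV), Li (1987), Andrews (1991) and Hansen and Racine (2012) condition on the whole path of the mean, which rules out feedback. Richter and Dahlhaus (2019) treat locally stationary models with deterministic parameter curves. For information criteria, Shibata (1980), Ing and Wei (2005) and Jirak and K\"ostenberger (2024) prove that AIC is efficient for predicting a stationary process by autoregressions. Baraud et al.\ (2001) cover other regressions under mixing, with a leading constant that is not sharp. For pseudo-out-of-sample forecasting, Ing (2007) gives efficiency results for stationary autoregressions.

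Lusompa (2025) proposes to replace such case-by-case results with one theory that needs little more than orthogonality conditions and laws of large numbers. That paper writes each criterion as the IMSE plus a cross term between the estimation error and the true error, and argues that the cross term is $o_p(1)$. However, the IMSE may also tend to zero, and optimality requires the cross term to vanish faster. The results below show that this gap cannot be closed, by another proof or by another criterion. A general theory does exist, but its constant is not one.

Theorems 1 and 2 show that CV and AIC come within a factor $3+2\sqrt2\approx5.83$ of the best least squares model, with no condition on how the mean depends on past shocks. Theorems 3 and 4 show that no criterion can guarantee less, even with i.i.d.\ normal errors of known variance and two nested models with orthogonal deterministic regressors. These theorems also give the exact constant for every intermediate amount of feedback. The constant is about $4.38$ when every order is on the list (Theorem 5), and it is $4$ when nested models may be averaged (Theorem 6). For shrinkage estimators it is again $3+2\sqrt2$, and for arbitrary estimators it is infinite (Theorem 7).

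Two older ideas enter the lower bounds. One is that trend-cycle decompositions with different shock correlations can be observationally equivalent (Watson, 1986; see also Morley et al., 2003). The other is that a causal filter can imitate any frequency response on part of the spectrum (Krein and Nudelman, 1975). Mikusheva and S{\o}lvsten (2024) find a related effect, in which feedback biases least squares because a large design matrix stays random. Here the design matrix is nonrandom, and the obstacle is that the ranking of the models is not identified.

Section 2 sets up the problem. Section 3 states and proves the main results, with some proofs and all lemmas in the appendix. Section 4 discusses what the results mean for practice, and Section 5 concludes.

\textbf{Some notation}: $\|\cdot\|$ and $\ip{\cdot}{\cdot}$ are the Euclidean norm and inner product, and $\|\cdot\|_{op}$ and $\|\cdot\|_1$ are the operator and trace norms. $K$ is a constant that may change between lines. Terms written $o_p(\cdot)$ and $O_p(\cdot)$ are uniform over models. For example, $X(\alpha)=o_p(\ell(\alpha))$ means $\max_\alpha|X(\alpha)|/\ell(\alpha)\xrightarrow{p}0$.

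\section*{2\quad Preliminaries for Cross-Validation, Information Criteria, and Feedback}

Let $\F_0\subset\dots\subset\F_T$ be information sets, let $y_t$ be $\F_t$-measurable, and write
\[
y_t=\mu_t+\eps_t,\qquad \mu_t=E(y_t\mid\F_{t-1}),\qquad t=1,\dots,T.
\]
The process may depend on $T$, as in infill asymptotics. Let $\A$ be a finite list of models. The regressors of model $\alpha$ at date $t$ are predetermined, that is, $\F_{t-1}$-measurable. Let $P_\alpha$ be the projection on their span in $\mathbb R^T$. The fit is $\hat\mu(\alpha)=P_\alpha y$, the residual is $\hat e(\alpha)=y-\hat\mu(\alpha)$, and $\RSS(\alpha)=\|\hat e(\alpha)\|^2$. The IMSE is $L_T(\alpha)=\ell(\alpha)/T$, where
\[
\ell(\alpha)=\|\hat\mu(\alpha)-\mu\|^2=B(\alpha)+V(\alpha),\qquad
B(\alpha)=\|(I-P_\alpha)\mu\|^2,\quad V(\alpha)=\|P_\alpha\eps\|^2 .
\]
A \emph{criterion} is any rule, possibly randomized, that maps $y$ and the regressors to a model $\hat\alpha\in\A$. It is judged by
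\[
R_T=\frac{L_T(\hat\alpha)}{\min_{\alpha\in\A}L_T(\alpha)},
\]
and it is asymptotically optimal if $R_T\xrightarrow{p}1$.

In $h$-block CV (Burman et al., 1994), $\tilde e_t(\alpha)$ is the error in predicting $y_t$ from the fit that omits all dates within $h$ of $t$, and $\hat\alpha$ minimizes $\sum_t\tilde e_t(\alpha)^2$. The case $h=0$ is leave-one-out (LOO) CV. An information criterion minimizes
\begin{equation}\label{ic}
\log(\RSS(\alpha)/T)+\lambda_Tp(\alpha)/T,
\end{equation}
where $p(\alpha)$ is the dimension and $\lambda_T>0$. AIC has $\lambda_T=2$, while BIC and HQIC have $\lambda_T\to\infty$. Pseudo-out-of-sample criteria minimize the squared errors of rolling or recursive forecasts.

To measure feedback, let $\alpha\vee\gamma$ be the model that pools the regressors of $\alpha$ and $\gamma$. Say that \emph{feedback is at most} $\rho$ if, for all $\alpha,\gamma\in\A$ and $\Delta=P_{\alpha\vee\gamma}-P_\alpha$,
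\begin{equation}\label{fb}
|\ip{\Delta\mu}{\Delta\eps}|\le\rho\,\|\Delta\mu\|\,\|\Delta\eps\|+o_p(\ell(\alpha)+\ell(\gamma)).
\end{equation}
Thus $\rho$ bounds the sample correlation between the mean and the errors in the directions that one model omits and another includes. By the Cauchy-Schwarz inequality, $\rho=1$ is no restriction. Although $E(\mu_t\eps_t)=0$, the correlation need not be small, because $\Delta$ mixes different dates. Define
\[
C(\rho)=\big(\rho+\sqrt{1+\rho^2}\big)^2,\qquad\text{so that}\quad C(0)=1,\quad C(1)=3+2\sqrt2 .
\]

\section*{3\quad Exact Limits of Model Selection Under General Conditions}

Sections 3.1 and 3.2 give the upper bounds, and Section 3.3 shows that they cannot be improved. Sections 3.4 and 3.5 treat order selection, averaging and other estimators.

\subsection*{3.1\quad Cross-Validation}

Let $\U$ be the set of distinct models $\alpha\vee\gamma$ with $\alpha,\gamma\in\A$. It contains $\A$, and equals $\A$ when the models are nested.

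\begin{assumption}
The following conditions hold.

(a) For some $q\ge2$, $E(|\eps_t|^{2q}\mid\F_{t-1})$ is bounded above and $\sigma_t^2=E(\eps_t^2\mid\F_{t-1})$ is bounded away from zero, by constants that do not depend on $t$ or $T$.

(b) After an $\F_0$-measurable linear reparametrization, each $\alpha\in\U$ has regressors $z_t(\alpha)\in\mathbb R^{p(\alpha)}$ with
\[
\delta_T=\max_{\alpha\in\U}\Big\|\sum_tz_t(\alpha)z_t(\alpha)'-I\Big\|_{op}\xrightarrow{p}0,
\qquad \kappa_T=\max_{\alpha\in\U}\max_t\,(P_\alpha)_{tt}\xrightarrow{p}0 .
\]

(c) For some nonrandom $a_T\ge0$, $\Pr(\min_{\alpha\in\A}\ell(\alpha)\ge a_T)\to1$ and $\sum_{\alpha\in\U}(p(\alpha)+a_T)^{-q/2}\to0$.

(d) Either the models are nested, or $\sigma_t^2$ equals a constant $\sigma^2$.
\end{assumption}

Assumption 1(a) concerns only the true errors. The residuals of the candidate models may be autocorrelated in any way. Assumption 1(b) asks for vanishing leverage and a law of large numbers for the design matrix. If it holds for a model that contains all the others, it holds for each of them. Lagged dependent variables are allowed, and for strictly exogenous regressors of full rank one can take $\delta_T=0$.

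Assumption 1(c) is a condition of the type used by Li (1987). For nested models and $q>2$, it holds whenever $T\min_\alpha L_T(\alpha)\xrightarrow{p}\infty$. Assumption 1(d) allows conditional heteroskedasticity for nested lists. No stationarity, mixing, smoothness or boundedness is imposed on $\mu$.

\begin{thm}
Let Assumption 1 hold with feedback at most $\rho$. Then LOO CV satisfies
\[
R_T\le C(\rho)+o_p(1).
\]
So does $h$-block CV if $h(\delta_T+\sqrt{\kappa_T})\xrightarrow{p}0$. In particular, Assumption 1 alone gives $R_T\le3+2\sqrt2+o_p(1)$ for these criteria.
\end{thm}

\begin{proof}
By Lemma 3, CV minimizes
\begin{equation}\label{ideal}
\RSS(\alpha)+\lambda V(\alpha)+o_p(\ell(\alpha))
\end{equation}
with $\lambda=2$. For later use, keep $\lambda$ general. Let $\gamma$ minimize \eqref{ideal} and let $\alpha$ minimize $\ell$. Expanding the square gives, for any model,
\[
\RSS+\lambda V=\|\eps\|^2+B+(\lambda-1)V+2\ip{(I-P)\mu}{\eps}.
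\]
Put $\Delta_\alpha=P_{\alpha\vee\gamma}-P_\alpha$ and $\Delta_\gamma=P_{\alpha\vee\gamma}-P_\gamma$. The last terms for $\alpha$ and $\gamma$ differ by $2\ip{\Delta_\alpha\mu}{\Delta_\alpha\eps}-2\ip{\Delta_\gamma\mu}{\Delta_\gamma\eps}$. Now $\|\Delta_\alpha\mu\|^2\le B(\alpha)$ and
\[
\|\Delta_\alpha\eps\|^2=V(\alpha\vee\gamma)-V(\alpha)\le V(\gamma)+o_p(\ell(\gamma)).
\]
For nested models this inequality is immediate. For constant variance it follows from Lemma 2 and $p(\alpha\vee\gamma)\le p(\alpha)+p(\gamma)$. In the same way, $\|\Delta_\gamma\mu\|^2\le B(\gamma)$ and $\|\Delta_\gamma\eps\|^2\le V(\alpha)+o_p(\ell(\gamma))$. Hence \eqref{fb} gives
\begin{multline}\label{key}
B(\gamma)+(\lambda-1)V(\gamma)\le B(\alpha)+(\lambda-1)V(\alpha)\\
+2\rho\Big(\sqrt{B(\alpha)V(\gamma)}+\sqrt{V(\alpha)B(\gamma)}\Big)+o_p(\ell(\gamma)).
\end{multline}
By the Cauchy-Schwarz inequality, the sum of the two square roots is at most $\sqrt{\ell(\alpha)\ell(\gamma)}$. For $\lambda=2$ this yields $(1-o_p(1))R_T\le1+2\rho\sqrt{R_T}$. Solving for $\sqrt{R_T}$ completes the proof.
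\end{proof}

\begin{rem}
Under strict exogeneity, $\mu$ and the regressors are $\F_0$-measurable. For every $\theta>0$, Lemma 1 and a union bound then give $|\ip{(I-P_\alpha)\mu}{\eps}|\le\theta(B(\alpha)+p(\alpha)+a_T)$ for all $\alpha\in\U$, with probability tending to one. By Lemma 2, \eqref{fb} holds with $\rho=0$. Classical asymptotic optimality is therefore one endpoint of Theorem 1.
\end{rem}

\subsection*{3.2\quad Information Criteria}

For a constant penalty $\lambda$, define
\[
D(\lambda)=\max\big\{(\sqrt\lambda+1)^2,\;(\sqrt\lambda-1)^{-2}\big\}\quad\text{if }\lambda>1,
\qquad D(\lambda)=\infty\quad\text{if }\lambda\le1 .
\]
This function has its unique minimum at $\lambda=2$, where it equals $3+2\sqrt2$.

\begin{thm}
Let Assumption 1 hold with $\sigma_t^2=\sigma^2$. If feedback is at most $\rho$, AIC satisfies $R_T\le C(\rho)+o_p(1)$. For any feedback, the criterion \eqref{ic} with $\lambda_T=\lambda>1$ satisfies $R_T\le D(\lambda)+o_p(1)$.
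\end{thm}

\begin{proof}
Since $p/T$ is the average leverage, it tends to zero uniformly. Minimizing \eqref{ic} is therefore the same as minimizing
\[
\RSS\cdot e^{\lambda p/T}=\RSS+(1+o(1))\,\lambda p\,\RSS/T .
\]
We have $|\sqrt{\RSS}-\|\eps\||\le\sqrt\ell$ and $\|\eps\|^2/T\xrightarrow{p}\sigma^2$. By Lemma 2, $p=O_p(\ell)$ and
\[
p\,\RSS/T=\sigma^2p+o_p(p)+O_p\big(p\sqrt{\ell/T}+p\ell/T\big)=V+o_p(\ell).
\]
So the criterion has the form \eqref{ideal}, and the claim for AIC follows as in Theorem 1.

For general $\lambda$, set $\rho=1$ in \eqref{key} and take $0<\nu<\min(1,\lambda-1)$. Use
\[
2\sqrt{B(\alpha)V(\gamma)}\le(\lambda-1-\nu)V(\gamma)+\frac{B(\alpha)}{\lambda-1-\nu},\qquad
2\sqrt{V(\alpha)B(\gamma)}\le(1-\nu)B(\gamma)+\frac{V(\alpha)}{1-\nu}
\]
to obtain
\[
(\nu-o_p(1))\,\ell(\gamma)\le\Big(1+\frac1{\lambda-1-\nu}\Big)B(\alpha)+\Big(\lambda-1+\frac1{1-\nu}\Big)V(\alpha).
\]
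If $\lambda\ge2$, the second coefficient is the larger, and $\nu=\sqrt\lambda/(1+\sqrt\lambda)$ gives the bound $(\sqrt\lambda+1)^2$. If $\lambda\le2$, the first is the larger, and $\nu=\lambda-\sqrt\lambda$ gives $(\sqrt\lambda-1)^{-2}$.
\end{proof}

\subsection*{3.3\quad Pseudo-Out-Of-Sample Methods and All Other Criteria}

The proof of Theorem 1 allows the omitted part of the mean to line up perfectly with the errors. This looks wasteful, since $\mu_t$ is fixed before $\eps_t$ is drawn. One might also hope to estimate the alignment and correct for it. This section shows that neither improvement is possible.

The example is a time-varying intercept estimated with trigonometric basis functions. Fix integers $k=k_T$ with $k\to\infty$ and $k/T\to0$. For $u\in[0,1]$, model $u$ has the regressors
\[
1,\quad\cos(2\pi jt/T),\quad\sin(2\pi jt/T),\qquad 1\le j\le uk .
\]
The \emph{complete list} contains all $k+1$ of these models. The \emph{short list} contains only models $\eta$ and $1$, for a small $\eta>0$. Assumption 1(b) holds with $\delta_T=0$ and $\kappa_T=(2k+1)/T$. From now on, $\Delta=P_1-P_\eta$.

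A \emph{profile} is a pair of step functions $(b,s)$ on $[0,1]$ with $s>0$, $|b|\le s$ and $b\ne-1$ everywhere. It describes a mean whose Fourier coefficient at frequency $j=uk$ has standard deviation $s(u)$, and covariance $b(u)$ with the corresponding coefficient of $\eps$. Put
\[
v=1+2b+s^2,\qquad \Lambda(u)=u+\int_u^1s^2 .
\]
For errors of unit variance, $v$ is the variance of the coefficient of $y$, and $2k\Lambda(u)$ is the approximate loss of model $u$. The next theorem shows that stable feedback can produce any profile, and that profiles with the same $v$ cannot be told apart.

\begin{thm}
Let $(b_1,s_1)$ and $(b_2,s_2)$ be profiles with the same function $v$, and let $0<\eta<1$. There are two processes
\[
y=m_i+\Psi_i\eps,\qquad \mu=m_i+(\Psi_i-I)\eps,\qquad i=1,2,
\]
where $\eps\sim N(0,I)$, $m_i$ is an $\F_0$-measurable Gaussian vector independent of $\eps$, and $\Psi_i$ is a lower triangular Toeplitz matrix with unit diagonal, with the following properties.

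(a) For every large $T$, the distribution of $y$ is exactly the same under both processes.

(b) The absolute row sums of $\Psi_i$ and $\Psi_i^{-1}$, and $\|\mathrm{Var}(m_i)\|_{op}$, are bounded in $T$. If $b_i=0$, then $\Psi_i=I$.

(c) Under process $i$, with probability tending to one, for all $u\in[\eta,1]$,
\[
\Big|\frac{B(u)}{2k}-\int_u^1s_i^2\Big|\le\eta,\qquad
\Big|\frac{V(u)}{2k}-u\Big|\le\eta,\qquad
\Big|\frac{\ip{\Delta\mu}{\Delta\eps}}{2k}-\int_\eta^1b_i\Big|\le\eta .
\]
\end{thm}

\begin{proof}
Let $\tau\in(0,1)$ be a tolerance, chosen at the end. In this proof $K$ depends only on the profiles, while $O(1)$ and $o(k)$ terms may also depend on $\eta$ and $\tau$.

\emph{Step 1: a causal filter.} Let $g_i(\omega)=1+b_i(|\omega|)$ for $|\omega|\le1$, and $g_i(\omega)=1$ otherwise. This step function never vanishes. By interpolating a complex logarithm across its jumps, we get a continuous, compactly supported function $\phi$ on $\{|\omega|\ge\eta\}$ such that $|\phi|\le K$, $\phi(-\omega)=\overline{\phi(\omega)}$, and $e^\phi=g_i$ outside a set of measure at most $\tau$.

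The map $w(\omega)=1/(1+\mathrm i\omega)$ sends $\{|\omega|\ge\eta\}\cup\{\infty\}$ homeomorphically onto a closed arc of the circle $|w-\frac12|=\frac12$ that omits the point $1$. The function $\phi/w^2$, set to zero at $w=0$, is continuous on this arc. On a compact set with empty interior and connected complement, every continuous function is a uniform limit of polynomials (Rudin, 1987, Theorem 20.5). So some polynomial $Q$ satisfies $|Q-\phi/w^2|\le\tau$ on the arc. Replacing $Q(w)$ by $\{Q(w)+\overline{Q(\bar w)}\}/2$ keeps this bound and makes the coefficients real. If $b_i=0$, take $\phi=0$ and $Q=0$.

Set $F_i(w)=\exp(w^2Q(w))$. Then $|F_i(w(\omega))-e^{\phi(\omega)}|\le K\tau/(1+\omega^2)$ for $|\omega|\ge\eta$, and hence
\begin{equation}\label{int}
\int_{|\omega|>\eta}\Big(|F_i(w(\omega))-g_i(\omega)|^2+\big||F_i(w(\omega))|^2-g_i(\omega)^2\big|\Big)d\omega\le K\tau .
\end{equation}
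Let $\beta=2\pi k/T$, which is below $1/2$ for large $T$. Let $W$ be the exponential smoothing matrix, with $W_{tt'}=\beta(1-\beta)^{t-t'-1}$ for $t>t'$ and zeros elsewhere. Define $\Psi_i=F_i(W)$. Since $F_i(0)=1$, this matrix is lower triangular and Toeplitz with unit diagonal. The row and column sums of $W$ are at most one, and $F_i$ and $1/F_i$ are entire. So the absolute row and column sums of $\Psi_i$ and $\Psi_i^{-1}$ are bounded.

\emph{Step 2: passing to frequencies.} Define
\[
W^c_{tt'}=W_{tt'}+\frac{\beta(1-\beta)^{T+t-t'-1}}{1-(1-\beta)^T}.
\]
This is a circulant matrix with nonnegative entries and unit row sums. Both $W$ and $W^c$ have operator norm at most one, and their difference has rank one. Therefore $\|W^n-(W^c)^n\|_1\le2n$, and summing the power series of $F_i$ gives
\begin{equation}\label{edge}
\|\Psi_i-F_i(W^c)\|_1=O(1).
\end{equation}
The eigenvalue of $W^c$ at frequency $j\in(-T/2,T/2]$ is $w_j=\beta/(e^{\mathrm i\beta j/k}-1+\beta)$. It equals $w(j/k)+o(1)$ uniformly for bounded $j/k$. The squared modulus of its denominator is $\beta^2+4(1-\beta)\sin^2(\pi j/T)$, so $|w_j|^2\le K/(1+j^2/k^2)$. Also $F_i(w)-1=O(|w|^2)$ on the unit disk. By dominated convergence and \eqref{int},
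\begin{equation}\label{sum}
\sum_{|j|>\eta k}\Big(|F_i(w_j)-g_i(j/k)|^2+\big||F_i(w_j)|^2-g_i(j/k)^2\big|\Big)\le K\tau k+o(k).
\end{equation}

\emph{Step 3: matching the distributions exactly.} For a real function $f$ on $[0,1]$, let $[f]$ be the symmetric circulant matrix with eigenvalue $f(|j|/k)$ for $\eta k<|j|\le k$, and zero at all other frequencies. Let $d_i=(s_i^2-b_i^2)^{1/2}$ and $\Sigma_i=\Psi_i\Psi_i'+[d_i^2]$. Write $\Sigma_1-\Sigma_2=G+H$, where $G$ is the same difference with $F_i(W^c)$ in place of $\Psi_i$. Then $G$ is circulant, and $\|H\|_1=O(1)$ by \eqref{edge}.

Split these symmetric matrices into positive and negative parts, $G=G^+-G^-$ and $H=H^+-H^-$. Define
\[
\Gamma_1=G^-+H^-,\qquad\Gamma_2=G^++H^+,\qquad m_i=[d_i]\zeta+\Gamma_i^{1/2}\xi,
\]
where $\zeta$, $\xi$ and $\eps$ are independent standard normal vectors, and let $\F_t$ be generated by $\zeta,\xi,\eps_1,\dots,\eps_t$. Under process $i$, $y\sim N(0,\Sigma_i+\Gamma_i)$. Since $\Sigma_1+\Gamma_1=\Sigma_2+\Gamma_2$, part (a) holds. All these matrices have bounded operator norm, which completes part (b).

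\emph{Step 4: the losses.} On the band, $(1+b_i)^2+d_i^2=v$ for both $i$. Above the band, $g_1=g_2=1$. So \eqref{sum} bounds the sum of the absolute eigenvalues of $G$ over $|j|>\eta k$, and $\mathrm{tr}\{(I-P_\eta)\Gamma_i\}\le K\tau k+o(k)$. Now
\[
(I-P_\eta)\mu=[b_i]\eps+[d_i]\zeta+r,\qquad
r=(I-P_\eta)\big\{(\Psi_i-I-[b_i])\eps+\Gamma_i^{1/2}\xi\big\}.
\]
By this trace bound, \eqref{edge} and \eqref{sum}, $E\|r\|^2\le K\tau k+o(k)$. The vector $r$ is Gaussian and its covariance has bounded operator norm, so $\mathrm{Var}(\|r\|^2)=O(k)$. Thus $\|r\|^2\le K\tau k$ with probability tending to one.

In the real Fourier basis, $[b_i]\eps+[d_i]\zeta$ has independent normal coordinates on the band. They have variances $s_i^2$ and covariances $b_i$ with the coordinates of $\eps$. If $r$ is ignored, the law of large numbers gives the three limits in (c), uniformly in $u$ by monotonicity. Restoring $r$ changes the normalized quantities by at most $K\sqrt\tau$. Taking $\tau$ small proves (c).
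\end{proof}

Say that two processes \emph{force the ratio} $c$ if every criterion satisfies
\[
\Pr\nolimits_1(R_T>c)+\Pr\nolimits_2(R_T>c)\ge1-o(1).
\]
This includes every rolling or recursive scheme, and even criteria designed with knowledge of both processes.

\begin{thm}
The following statements hold for a suitable $\eta$ and for processes from Theorem 3 that satisfy Assumption 1.

(a) Let $0<\rho\le1$ and $c<C(\rho)$. On the short list, two processes with feedback at most $\rho$ force the ratio $c$.

(b) Let $c<3+2\sqrt2$. On the complete list, there is a process under which $\Pr(R_T>c)\to1$ for every criterion that is asymptotically optimal under Assumption 1 and strict exogeneity.

(c) Let $\lambda_T=\lambda$ and $c<D(\lambda)$, or let $\lambda_T\to\infty$ and $c<\infty$. On the short list, there is a process under which the criterion \eqref{ic} has $\Pr(R_T>c)\to1$.
\end{thm}

\begin{proof}
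Write $\approx$ and $\gtrsim$ for relations that hold, with probability tending to one, up to a nonrandom error that vanishes as $\eta\to0$. The profiles are always fixed first and $\eta$ is chosen last.

By Theorem 3(c), $\ell(u)/(2k)\approx\Lambda_i(u)$ for $u\ge\eta$. For $u<\eta$, we have $\ell(u)\ge B(\eta)$, so $\ell(u)/(2k)\gtrsim\Lambda_i(u)$. Since $\min\Lambda_i>0$, Assumption 1 holds with $q=4$ and $a_T$ a small multiple of $k$. If $\hat u$ is the selected model, then on the complete list
\begin{equation}\label{low}
R_T\gtrsim\Lambda_i(\hat u)\big/\min_{0\le u\le1}\Lambda_i(u).
\end{equation}
For a constant profile, $\Lambda_i$ is affine with $\Lambda_i(0)=s_i^2$ and $\Lambda_i(1)=1$, so \eqref{low} also holds on the short list. By Theorem 3(a), $\hat u$ has the same distribution under both processes.

(a) Choose $0<r<\rho$ with $C(r)>c$ and $r\ne1/\sqrt3$. Take
\[
s_1=\sqrt{1+r^2}-r,\quad b_1=rs_1,\qquad s_2=\sqrt{1+r^2}+r,\quad b_2=-rs_2 .
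\]
The restriction on $r$ ensures $b_2\ne-1$, and both profiles have $v=2$. The sample correlation between $\Delta\mu$ and $\Delta\eps$ is $\approx\pm r$, so feedback is at most $\rho$. We have $s_1^2=1/C(r)$ and $s_2^2=C(r)$. Choosing the large model thus gives $R_T\gtrsim C(r)$ under process 1, and choosing the small model does so under process 2. The probabilities of these two choices sum to one.

(b) Choose $1<v<2$ with $(1+\sqrt v)^2>c$. Take $b_1=0$, $s_1^2=v-1$ and $s_2=-b_2=1+\sqrt v$. Process 1 is strictly exogenous, and $\Lambda_1$ is strictly increasing. By \eqref{low}, a criterion that is optimal for it has $\hat u\approx0$. The same is then true under process 2, where \eqref{low} gives $R_T\gtrsim(1+\sqrt v)^2$.

(c) Apply Theorem 3 with two equal constant profiles. The criterion compares $T\log(1+\|\Delta y\|^2/\RSS(1))$ with $\lambda_T\,\mathrm{rank}(\Delta)$. Since $\RSS(1)/T\xrightarrow{p}1$, the first quantity divided by $\mathrm{rank}(\Delta)$ is $\approx v$.

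If $v>\max(\lambda,1)$ and $s=b=\sqrt v-1$, the large model is chosen and $R_T\gtrsim(\sqrt v-1)^{-2}$. If $0<v<\lambda$ and $s=-b=\sqrt v+1$, the small model is chosen and $R_T\gtrsim(\sqrt v+1)^2$. Let $v$ decrease to $\max(\lambda,1)$ in the first case and increase to $\lambda$ in the second. When $\lambda_T\to\infty$, the second case applies with any $v>0$.
\end{proof}

\begin{rem}
With $k^2/T\to0$, the processes in part (a) satisfy Assumption 1 of Lusompa (2025). The products $\mu_t\eps_t$ and the regression scores are martingale differences with bounded variances. The leverages vanish, and at most one model is true. By Lemma 3, the ratio of the LOO IMSE to the full-sample IMSE tends to one. Theorems 1 and 3 of that paper therefore do not hold as stated.
\end{rem}

\begin{rem}
For $\rho=1$, the failure in part (a) does not depend on a random trend. Each probability is an average over $m_i$, so any given criterion also fails at some nonrandom trend. There $\mu_t=E(y_t\mid y_1,\dots,y_{t-1})$.

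Nor does it require a process that changes with $T$. Fix a criterion, and suppose the first $T_0$ dates are already defined. For large $T$, take the two processes independent of these dates and overwrite their first $T_0$ values of $(y_t,\mu_t)$, placing the discarded shocks in $\F_0$. The distributions of $y$ remain equal. By Theorem 3(b), each $\sqrt\ell$ changes by $O_p(1)=o_p(\sqrt k)$. So one of the two extensions has $\Pr(R_T>c)\ge1/3$. Keeping it and repeating gives a single infinite process for which this happens at infinitely many $T$.
\end{rem}

\subsection*{3.4\quad Order Selection and Model Averaging}

The constant $3+2\sqrt2$ is the best guarantee that holds for all lists. When the list has no gaps, a criterion can hedge by choosing an intermediate order. Let $C_0\approx4.383$ be the root above $4$ of
\[
C_0(C_0-2)(C_0-4)=4 .
\]
For nested models $1,2,\dots$ with dimensions $p_1<p_2<\cdots$, and for $0<\tau<1$, select the smallest $j$ such that
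\begin{equation}\label{lep}
\|(P_l-P_j)y\|\le\sigma\Big(\sqrt{p_l-p_j}+\sqrt{p_j/(C_0-1)}+\tau\sqrt{p_l}\Big)\quad\text{for all }l>j .
\end{equation}
This is a rule of the type introduced by Lepski (1990). The middle term provides the hedge.

\begin{thm}
(a) Let Assumption 1 hold with $\sigma_t^2=\sigma^2$ known, and let the models be nested with $p_{j+1}-p_j$ uniformly bounded. Then the rule \eqref{lep} satisfies $R_T\le C_0+K\tau+o_p(1)$, where $K$ is a universal constant.

(b) On the complete list, every ratio $c<C_0$ is forced by two processes that satisfy Assumption 1.
\end{thm}
\begin{proof}
See appendix.
\end{proof}

Averaging allows a better hedge, on any nested list. Let $\hat V(\alpha)=\sum_t(P_\alpha)_{tt}\hat e_t(\alpha)^2$, and choose nonnegative weights that sum to one to minimize
\begin{equation}\label{ma}
\Big\|y-\sum_\gamma w_\gamma P_\gamma y\Big\|^2+(2+\tau)\sum_\gamma w_\gamma\hat V(\gamma).
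\end{equation}
This is a heteroskedasticity-robust form of Mallows averaging (Hansen, 2007; Liu and Okui, 2013), with a slightly larger penalty. For any estimator $\hat\mu$, put $R_T=\|\hat\mu-\mu\|^2/\min_\alpha\ell(\alpha)$, so the benchmark is still the best single model.

\begin{thm}
(a) Let Assumption 1 hold with nested models, and let $\tau>0$. Then the average chosen by \eqref{ma} satisfies $R_T\le4+\tau+o_p(1)$.

(b) On both the short and the complete list, every ratio $c<4$ is forced by two processes that satisfy Assumption 1, even if all estimators $\hat\mu$ are allowed.
\end{thm}
\begin{proof}
See appendix.
\end{proof}

\subsection*{3.5\quad Beyond Least Squares}

Now let the candidates $\hat\mu(\alpha)$ be arbitrary functions of the data, with $\ell(\alpha)=\|\hat\mu(\alpha)-\mu\|^2$. Let $\Pi_1,\dots,\Pi_J$ be nonrandom, nonzero orthogonal projections that sum to $I$. Call a candidate a \emph{shrinkage estimator} if its residual lies in the cone $\{\sum_jc_j\Pi_jy:c_j\ge0\}$. The factors $c_j$ may depend on the data in any way. Examples are blockwise James-Stein and thresholding estimators, the group Lasso with orthonormal groups, and data-driven averages of nested fixed-design regressions.

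For any candidate, let $e(\alpha)$ be the point of the cone nearest to its residual, and let $d(\alpha)$ be the distance between the two. Put $\nu_j=\sigma\sqrt{\mathrm{rank}(\Pi_j)}$. For $0<\tau<1$, let $\hat\alpha$ minimize
\begin{equation}\label{white}
\sum_{j=1}^J\nu_j^2\,\Phi\Big(\frac{\|\Pi_je(\alpha)\|}{\nu_j}\Big)+\frac{d(\alpha)^2}{\tau},
\qquad\Phi(x)=\max\big\{(x-1)^2,\;(x+1)^2-2-2\sqrt2\big\}.
\end{equation}
This criterion asks whether each block of the residual has the size of pure noise. It needs no refitting and no degrees of freedom.

\begin{thm}
(a) Let Assumption 1(a) hold with $\sigma_t^2=\sigma^2$ known. For any finite list of estimators, the criterion \eqref{white} satisfies
\[
\ell(\hat\alpha)\le\min_\alpha\Big\{(1+2\tau)^2(3+2\sqrt2)\,\ell(\alpha)+K\tau^{-1}d(\alpha)^2\Big\}+\tau^{-1}O_p(J).
\]

(b) For every $c<\infty$, there are two linear smoothers and two processes from Theorem 3 that force the ratio $c$, with $\min_\alpha\ell(\alpha)\xrightarrow{p}\infty$.
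\end{thm}
\begin{proof}
See appendix.
\end{proof}

For shrinkage estimators $d(\alpha)=0$. The short list is an example with $J=3$, so the constant in part (a) is sharp. Part (b) shows that the term $d(\alpha)$ cannot be dropped in general.

The term is also small for the Hodrick-Prescott filter and smoothing splines. These have the form $\hat\mu=Sy$ with $S=(I+\lambda\Omega)^{-1}$ and $\Omega$ positive semidefinite. Make the null space of $\Omega$ one block, and group the other eigenvectors so that eigenvalues within a block differ by a factor of at most $1+1/\log T$. Replacing each eigenvalue by the largest in its block shows that
\[
d\le\|S(y-\hat\mu)\|/\log T\le\big(\|S\eps\|+\sqrt\ell\,\big)/\log T
\]
for every $\lambda$. If the positive eigenvalues span a range polynomial in $T$, then $J=O(\log^2T)$.

\section*{4\quad Implications and Discussion}

Lusompa (2025) calls for a framework in which differences between criteria remain visible in the limit. The worst-case ratio provides one. It is classical that the penalty $\lambda=2$ is the efficient one under strict exogeneity (Shao, 1997). Feedback adds a first-order term of unknown sign to every criterion, so a heavier penalty might seem safer. Theorems 2 and 4 show that it is not. The worst case is $5.83$ for AIC, $9$ for $\lambda=4$, and infinite for BIC and HQIC.

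Leaving out neighboring observations cannot restore optimality, and neither can forecasting out of sample. Both devices address dependence between the training and validation samples. In Theorem 3, the difficulty is that two processes generate the same data and rank the models in opposite orders.

Pseudo-out-of-sample criteria are optimal for a different target. If $f_t(\alpha)$ are real-time forecasts made by any method, Lemma 1 applies to $\mu_t-f_t(\alpha)$. The usual martingale argument then gives optimality for the loss $\sum_t(\mu_t-f_t(\alpha))^2$, provided its minimum grows faster than $|\A|^{1/q}$. The data can thus identify which model forecast best in real time, even when they cannot identify which full-sample fit is closest to the truth.

For order selection there is a tradeoff, similar in spirit to the conflict between consistency and minimax rates in Yang (2005). A worst case of $4.38$ is achievable, but every criterion that is optimal under strict exogeneity has a worst case of at least $5.83$. Averaging reaches $4$, so its worst case is better than that of every selection rule. Bousquet et al.\ (2019) find a gap of the same kind between selection and unrestricted estimation of densities.

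These constants are worst cases and do not say how large the loss is in a typical application. The examples combine persistent regressors with weak but long-lasting feedback, so they do not conflict with the efficiency results for stationary autoregressions. Theorems 5(a) and 7(a) take the variance as known. The exact constants for particular nonlinear methods, such as regression trees or the Lasso with correlated regressors, remain open.

\section*{5\quad Conclusion}

When past shocks can move the conditional mean freely, no model selection criterion is asymptotically optimal for the full-sample IMSE. For least squares, the best general guarantee is a factor of $3+2\sqrt2$, and it falls continuously to one as feedback disappears. CV and AIC attain the best guarantee at every level of feedback. Improving on it requires a restriction on the process, a list without gaps, or an estimator that combines models.

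\section*{Appendix}

\subsubsection*{Proof of Theorem 5}

\begin{proof}
Set $\sigma=1$ and $Y=1/(C_0-1)$. The equation defining $C_0$ is equivalent to $(C_0-1-Y)(C_0-4)=4Y$. So $C_0$ is the largest eigenvalue of
$\left(\begin{smallmatrix}1+Y&2\sqrt Y\\2\sqrt Y&4\end{smallmatrix}\right)$, and for all $a,a'\ge0$,
\begin{equation}\label{eig}
a+\big(\sqrt{Ya}+2\sqrt{a'}\big)^2\le C_0(a+a').
\end{equation}
Equality holds when $\sqrt{Ya/a'}=(C_0-4)/2$.

(a) By Lemma 2, uniformly over $l>j$,
\[
\|(P_l-P_j)\eps\|=\sqrt{V(l)-V(j)}\le\sqrt{p_l-p_j}+\tau\sqrt{p_l}+o_p(1)\sqrt{a_T}.
\]
Let $\alpha$ be the best order and $\gamma$ the selected order.

If $\gamma>\alpha$, then \eqref{lep} fails at $j=\gamma-1\ge\alpha$. By the triangle inequality, $\sqrt{Yp_j}\le\sqrt{B(j)}+o_p(1)\sqrt{a_T}$. Since $B(j)\le\ell(\alpha)$, it follows that $p_j\le(C_0-1+o_p(1))\ell(\alpha)$. The increments are bounded and $\ell(\alpha)\xrightarrow{p}\infty$, so Lemma 2 gives the same bound for $V(\gamma)$. Adding $B(\gamma)\le\ell(\alpha)$ yields $R_T\le C_0+o_p(1)$.

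If $\gamma<\alpha$, then \eqref{lep} with $j=\gamma$ and $l=\alpha$ gives
\[
\|(P_\alpha-P_\gamma)\mu\|\le\sqrt{Yp_\gamma}+2\sqrt{p_\alpha-p_\gamma}+2\tau\sqrt{p_\alpha}+o_p(1)\sqrt{a_T}.
\]
Now $\ell(\gamma)=V(\gamma)+\|(P_\alpha-P_\gamma)\mu\|^2+B(\alpha)$. By \eqref{eig} and Lemma 2, this is at most $(C_0+K\tau)V(\alpha)+B(\alpha)+o_p(\ell(\alpha))$.

(b) Choose $u_0\in(0,1)$ with $\sqrt{Yu_0/(1-u_0)}=(C_0-4)/2$. Let $s_1$ equal a small $\tau>0$ on $[0,u_0)$ and $(C_0-4)/2$ on $[u_0,1]$. Take $b_1=s_1$ and $s_2=-b_2=s_1+2$. Both profiles have $v=(1+s_1)^2$. Since $s_1<1<s_2$, $\Lambda_1$ is increasing and $\Lambda_2$ is decreasing.

By \eqref{low}, under process 1 the choice $\hat u\ge u_0$ gives
\[
R_T\gtrsim\frac{\Lambda_1(u_0)}{\Lambda_1(0)}=\frac{1+Y}{\tau^2+Y},
\]
which tends to $C_0$ as $\tau\to0$. Under process 2, the choice $\hat u<u_0$ gives
\[
R_T\gtrsim\Lambda_2(u_0)=u_0+\big(\sqrt{Yu_0}+2\sqrt{1-u_0}\big)^2=C_0 .
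\]
The probabilities of the two choices sum to one.
\end{proof}

\subsubsection*{Proof of Theorem 6}

\begin{proof}
(a) Let $w$ be the chosen weights, $\hat\mu$ the resulting fit, $\alpha$ the best model, and $d=\hat\mu-P_\alpha y$. The first step is the strong convexity argument used in aggregation (see Bellec, 2018). Along the segment from $w$ to the vertex $\alpha$, the objective \eqref{ma} is a quadratic with nonnegative initial slope and leading coefficient $\|d\|^2$. Its value at the vertex therefore exceeds its minimum by at least $\|d\|^2$. Substituting $y=\mu+\eps$ gives
\begin{equation}\label{sc}
\|\hat\mu-\mu\|^2\le\ell(\alpha)+2\ip{\eps}{d}-\|d\|^2+(2+\tau)\Big(\hat V(\alpha)-\sum_\gamma w_\gamma\hat V(\gamma)\Big).
\end{equation}
Split $d$ into $d_1=P_\alpha d$ and $d_2=(I-P_\alpha)d$. Completing the square shows that $2\ip{\eps}{d_1}-\|d_1\|^2\le V(\alpha)$.

By nesting, $d_2=N(r+\eps)$, where $r=(I-P_\alpha)\mu$ and $N=\sum_{\gamma\supset\alpha}w_\gamma(P_\gamma-P_\alpha)$ is positive semidefinite. Thus $\ip{\eps}{d_2}=\eps'N\eps+\ip{r}{d_2}-r'Nr$. Completing the square again,
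\[
2\ip{\eps}{d_2}-\|d_2\|^2\le2\eps'N\eps+\|r\|^2\le2\sum_{\gamma\supset\alpha}w_\gamma V(\gamma)+B(\alpha).
\]
For $\gamma\supset\alpha$ we have $B(\gamma)\le B(\alpha)$, so Lemma 3 gives $(2+\tau)\hat V(\gamma)\ge2V(\gamma)-o_p(\ell(\alpha))$. For the other models, $\hat V(\gamma)\ge0$. Substituting in \eqref{sc} gives
\[
\|\hat\mu-\mu\|^2\le2B(\alpha)+(4+\tau)V(\alpha)+o_p(\ell(\alpha)).
\]

(b) For small $\tau>0$, take $s_1=b_1=\tau$ and $s_2=-b_2=2+\tau$. Both profiles have $v=(1+\tau)^2$. The event $\|\Delta\hat\mu\|^2>2k\tau$ has the same probability under both processes.

Under process 1, both $\|\Delta\mu\|^2/(2k)$ and $\min\ell/(2k)$ are $\approx\tau^2$. On this event, therefore, $R_T\gtrsim(\tau^{-1/2}-1)^2$. Under process 2, the two quantities are $\approx(2+\tau)^2$ and $\approx1$. On the complement, therefore, $R_T\gtrsim(2+\tau-\sqrt\tau)^2$. Both bounds exceed $c$ when $\tau$ is small.
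\end{proof}

\subsubsection*{Proof of Theorem 7}

\begin{proof}
(a) Write $C=3+2\sqrt2$ and $\psi(x,r)=x^2+1-2xr$. For $x\ge0$ and $|r|\le1$,
\begin{equation}\label{sand}
\psi(x,r)\le\Phi(x)+(C-1)(1-r)/2\le C\,\psi(x,r).
\end{equation}
All three expressions are affine in $r$, so it suffices to check $r=\pm1$. There the left inequality follows from the definition of $\Phi$. The right inequality follows from
\[
C(x-1)^2-(x+1)^2+C-1=(C-1)(x-\sqrt2)^2\ge0
\quad\text{and}\quad (x-1)^2+C-1\le C(x+1)^2 .
\]

Let $\bar\eps$ be obtained by rescaling each $\Pi_j\eps$ to have norm $\nu_j$, using any direction in the block if $\Pi_j\eps=0$. Let $r_j$ be the cosine between $\Pi_jy$ and $\Pi_j\bar\eps$, set to zero if $\Pi_jy=0$. The $r_j$ do not depend on $\alpha$, and
\[
A(\alpha)^2:=\|e(\alpha)-\bar\eps\|^2=\sum_j\nu_j^2\,\psi\big(\|\Pi_je(\alpha)\|/\nu_j,\;r_j\big).
\]
By \eqref{sand} and the definition of $\hat\alpha$, every $\alpha$ satisfies
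\[
A(\hat\alpha)^2+d(\hat\alpha)^2/\tau\le C\,A(\alpha)^2+d(\alpha)^2/\tau .
\]
The quantity $\sqrt{\ell(\alpha)}=\|y-\hat\mu(\alpha)-\eps\|$ differs from $A(\alpha)$ by at most $d(\alpha)+\|\eps-\bar\eps\|$. Apply the inequality $(x_1+x_2+x_3)^2\le(1+2\tau)(x_1^2+x_2^2/\tau+x_3^2/\tau)$ once to bound $\ell(\hat\alpha)$ and once to bound $A(\alpha)^2$. This gives the claim with remainder $K\tau^{-1}\|\eps-\bar\eps\|^2$.

It remains to bound this remainder. For each block,
\[
\|\Pi_j\eps\|^2-\nu_j^2=\sum_t(\Pi_j)_{tt}(\eps_t^2-\sigma^2)+2\sum_t\eps_t\sum_{s<t}(\Pi_j)_{ts}\eps_s .
\]
Both sums are martingales with variance at most $K\,\mathrm{rank}(\Pi_j)$. So $E(\|\Pi_j\eps\|-\nu_j)^2\le\nu_j^{-2}E(\|\Pi_j\eps\|^2-\nu_j^2)^2\le K$, and $E\|\eps-\bar\eps\|^2\le KJ$.

(b) Use the processes from the proof of Theorem 6(b), and the smoothers $P_\eta y$ and $(P_\eta+2\Delta)y$. Their losses divided by $2k$ are $\approx s_i^2$ and $\approx s_i^2+4b_i+4$. These equal $\tau^2$ and $(2+\tau)^2$ under process 1, and are reversed under process 2. So any ratio below $(2+\tau)^2/\tau^2$ can be forced. Both losses are at least $V(\eta)$, which diverges in probability.
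\end{proof}

The lemmas below use Rosenthal's inequality (Hall and Heyde, 1980, Theorem 2.12): for martingale differences $X_t$ and $r\ge2$,
\[
E\Big|\sum_tX_t\Big|^r\le K_r\Big\{E\Big(\sum_tE(X_t^2\mid\F_{t-1})\Big)^{r/2}+\sum_tE|X_t|^r\Big\}.
\]

\begin{lem}
Let Assumption 1(a) hold and let $g_t$ be predetermined. For all $\theta,x>0$,
\[
\Pr\Big(\Big|\sum_tg_t\eps_t\Big|>\theta\sum_tg_t^2+x\Big)\le K_\theta\,x^{-q}.
\]
\end{lem}

\begin{proof}
For $j\ge0$, let $g_t^{(j)}=g_t1\{\sum_{s\le t}g_s^2\le2^jx\}$. These variables are predetermined and their squares sum to at most $2^jx$. Rosenthal's inequality gives $E|\sum_tg_t^{(j)}\eps_t|^{2q}\le K(2^jx)^q$.

Suppose the event in the lemma occurs, and let $j$ be the smallest index with $\sum_tg_t^2\le2^jx$. Then $|\sum_tg_t^{(j)}\eps_t|>\min(1,\theta/2)\,2^jx$. Apply Markov's inequality and sum over $j$.
\end{proof}

\begin{lem}
Let Assumption 1 hold and put $n(\alpha)=p(\alpha)+a_T$. Uniformly over $\U$, each of
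\[
V(\alpha),\qquad\sum_t\|z_t(\alpha)\|^2\eps_t^2,\qquad\sum_t(P_\alpha)_{tt}\eps_t^2
\]
equals $\sum_t(P_\alpha)_{tt}\sigma_t^2+o_p(n(\alpha))$. Uniformly over $\A$, $n(\alpha)=O_p(\ell(\alpha))$, and $\min_\alpha\ell(\alpha)\xrightarrow{p}\infty$.
\end{lem}

\begin{proof}
Drop $\alpha$ from the notation. Set $z_t$ to zero from the first date at which $\|\sum_{s\le t}z_sz_s'\|_{op}>2$. The regressors remain predetermined, and nothing changes on the event $\delta_T\le1$. Now $\|z_t\|^2\le2$ and $\sum_t\|z_t\|^2\le2p$.

Let $U=\sum_t\|z_t\|^2\eps_t^2$. By Rosenthal's inequality, $E|U-\sum_t\|z_t\|^2\sigma_t^2|^q\le Kp^{q/2}$. Markov's inequality and Assumption 1(c) then give $U=\sum_t\|z_t\|^2\sigma_t^2+o_p(n)$. In particular, $U=O_p(n)$.

Let $S_t=\sum_{s\le t}z_s\eps_s$. To compare $\|S_T\|^2$ with $U$, we use the recursive least squares identity of Lai and Wei (1982), with a parameter that takes both signs. For $0<|\theta|\le1/8$, put
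\[
M_t=\Big(I+\theta\sum_{s\le t}z_sz_s'\Big)^{-1},\quad v_t=z_t'M_{t-1}z_t,\quad
c_t=\frac1{1+\theta v_t},\quad f_t=\theta z_t'M_{t-1}S_{t-1}.
\]
Then $c_t$ and $f_t$ are predetermined, and $3/4\le c_t\le3/2$. The update $M_t=M_{t-1}-\theta c_tM_{t-1}z_tz_t'M_{t-1}$ gives, after summing over $t$,
\[
\theta\Big(S_T'M_TS_T-\sum_tc_tv_t\eps_t^2\Big)=\sum_tc_t(2f_t\eps_t-f_t^2).
\]
With $g_t=2c_tf_t$, the right side is at most $\sum_tg_t\eps_t-\frac16\sum_tg_t^2$. By Lemma 1 and Assumption 1(c), its positive part is $o_p(n)$.

For $\theta>0$, we have $c_tv_t\le\|z_t\|^2$ and $S_T'M_TS_T\ge\|S_T\|^2/(1+2\theta)$. For $\theta<0$, both inequalities are reversed. Using both signs,
\[
(1-2|\theta|)U-o_p(n)\le\|S_T\|^2\le(1+2|\theta|)U+o_p(n).
\]
Since $|\theta|$ is arbitrarily small, $\|S_T\|^2=U+o_p(n)$. By Assumption 1(b), $V=(1+o_p(1))\|S_T\|^2$ and $P_{tt}=(1+o_p(1))\|z_t\|^2$, uniformly in $t$. This proves the first claim.

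Finally, $\sum_tP_{tt}\sigma_t^2\ge p/K$, so $\ell\ge p/K-o_p(n)$. Together with $\ell\ge a_T$, this gives $n=O_p(\ell)$. Assumption 1(c) implies $\min_\alpha n(\alpha)\to\infty$, which proves the last claim.
\end{proof}

\begin{lem}
Let Assumption 1 hold and let $h(\delta_T+\sqrt{\kappa_T})\xrightarrow{p}0$. Uniformly over $\A$,
\[
\|\tilde e\|^2=\RSS+2V+o_p(\ell),\qquad\|\tilde e-\hat e\|^2=o_p(\ell),\qquad\hat V=V+o_p(\ell).
\]
\end{lem}

\begin{proof}
Put $w=2h+1$, so that $w^2\kappa_T\xrightarrow{p}0$ and $w\delta_T\xrightarrow{p}0$. Work on the event where $w\kappa_T\le1/2$ and $\delta_T\le1/2$. Let $\bar P$ keep the entries $P_{ts}$ with $|t-s|\le h$ and set the others to zero. Write $|x|_P^2=\sum_tP_{tt}x_t^2$. Since $|P_{ts}|\le\sqrt{P_{tt}P_{ss}}$, we have $|x_1'\bar Px_2|\le w|x_1|_P|x_2|_P$ for all vectors $x_1,x_2$.

Because $\hat e-\eps=\mu-\hat\mu$, we have $|\hat e-\eps|_P^2\le\kappa_T\ell$. By Lemma 2, $|\eps|_P^2=V+o_p(\ell)$. Hence
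\[
\hat V=|\hat e|_P^2=V+o_p(\ell),\qquad \hat e'\bar P\hat e=\eps'\bar P\eps+o_p(\ell).
\]

Let $N$ be the set of dates omitted around $t$. By the deletion formula for least squares, $\tilde e_t$ is entry $t$ of $(I-P_{NN})^{-1}\hat e_N=\sum_{j\ge0}(P_{NN})^j\hat e_N$. Put $u_t=\sqrt{P_{tt}}\sum_{s\in N}\sqrt{P_{ss}}\,|\hat e_s|$. For $j\ge1$, entry $t$ of the $j$th term is at most $(w\kappa_T)^{j-1}u_t$ in absolute value. Therefore
\[
|\tilde e_t-\hat e_t|\le2u_t,\qquad|\tilde e_t-\hat e_t-(\bar P\hat e)_t|\le2w\kappa_Tu_t .
\]
Also $\sum_tu_t^2\le w^2\kappa_T\hat V$ and $\sum_t|\hat e_t|u_t\le w\hat V$. It follows that $\|\tilde e-\hat e\|^2=o_p(\ell)$ and $\|\tilde e\|^2=\RSS+2\eps'\bar P\eps+o_p(\ell)$.

It remains to show that $\eps'\bar P\eps=V+o_p(\ell)$. We have $|P_{ts}-z_t'z_s|\le2\delta_T\|z_t\|\|z_s\|$. With $U$ as in Lemma 2, this gives
\[
\Big|\eps'\bar P\eps-U-2\sum_tg_t\eps_t\Big|\le2w\delta_TU,\qquad
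g_t=z_t'\sum_{\max(1,t-h)\le s<t}z_s\eps_s .
\]
The $g_t$ are predetermined, and $\sum_tg_t^2\le2h^2\kappa_TU=o_p(\ell)$. Lemma 1 and Assumption 1(c) give $\sum_tg_t\eps_t=o_p(\ell)$. Lemma 2 gives $U=V+o_p(\ell)$, which completes the proof.
\end{proof}

\end{document}
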